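# Tabulate or Search: Limits on Preprocessing in Dynamic Networks with Application to Route Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

A route guidance service would like to process its traffic forecast once and then answer each request without searching the network. We ask whether this can be done exactly when link travel times depend on the time of entry. For one origin, one destination, $N$ nodes and $U=N^C$ departure times, there are two classical methods: tabulate every answer in time about $NU$, or search in time about $N$ per request. We prove that, unless the Strong Exponential Time Hypothesis fails, no method achieves both preprocessing time $O((NU)^{1-\delta})$ and query time $O(N^{1-\delta})$, for any fixed $C,\delta>0$. Under that hypothesis, no polynomial amount of preprocessing speeds up the search by a polynomial factor.

The result holds for planar first-in-first-out networks of treewidth $O(\log^2N)$ whose travel times are linear with $O(\log N)$-bit coefficients. The request may be for $O(\log N)$ digits of the arrival time, or only for the first link of a fastest path. For $O(\log^2N)$-bit data we give conditional evidence that the known $N^{O(\log N)}$ preprocessing scheme is optimal. For such data we also prove, with no hypothesis, that a deterministic method reading a constant number of memory cells, of at most $N^{1/10}$ bits each, needs $N^{\Omega(\log N)}$ cells.

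# 1 Introduction

A route guidance service receives many requests against a single forecast of traffic conditions, and it can afford to spend far more time on the forecast than on any one request. If travel times are constant, this investment pays off completely. A table of $N^2$ entries answers every request, and in planar networks almost linear space suffices for polylogarithmic response time [7].

Drivers who anticipate congestion need a model in which travel times vary. Kaufman and Smith [16] showed that, provided a later departure on a link never gives an earlier arrival, one fastest path can be found in such a network with the same effort as in a static one. It is natural to hope that the benefits of preprocessing carry over as well. Even for a fixed origin and destination, however, the answer now depends on the departure time. One can tabulate the answer for every departure time, or store nothing and search on each request. The question is whether any exact method is substantially better than both.

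We will show that none is, in the worst case, assuming the Strong Exponential Time Hypothesis (SETH). A method must either spend essentially the time needed to fill in the table one search at a time, or take essentially the time of a full search on some request. This remains true in planar networks with very small separators and linear travel times that are almost constant. The reason is that such a network can read the digits of the departure time and evaluate an arbitrary Boolean formula on them, at very little cost in size. Our bounds concern exact or high-precision answers. They do not restrict methods that tolerate a fixed relative error.

# 2 Literature Review and Synopsis

Cooke and Halsey [9] solved the dynamic problem by making time part of the state, so that their effort grows with the length of the horizon. Dreyfus [10] proposed a direct generalization of Dijkstra's method, and Kaufman and Smith [16] established the condition under which it is valid. These are the table and the search of our title. We will show that, under SETH, they cannot be combined into anything polynomially better (Theorem 4).

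Much work has since gone into preprocessing for time-dependent routing; see the survey [2]. Exact methods such as that of Strasser, Wagner and Zeitz [20] perform well on real roads, while Kontogiannis, Wagner and Zaroliagis [17] prove sublinear query bounds for approximate answers under assumptions on the travel times. Chakraborty et al. [6] and Gajjar et al. [14] study preprocessing for the related parametric path problems. We will show that, under SETH, no exact method has a worst-case guarantee of polynomial preprocessing time and truly sublinear query time (Corollary 5).

Foschini, Hershberger and Suri [12] proved that, with linear travel times, the arrival time is a piecewise linear function of the departure time with $N^{\Theta(\log N)}$ pieces in the worst case. Storing all the pieces permits queries by binary search. Borradaile and Shirley [4] showed that the number of pieces is polynomial when the treewidth is bounded. The lower bound on the number of pieces comes from the parametric shortest path constructions of Carstensen [5] and of Mulmuley and Shah [19], which Gajjar and Radhakrishnan [13] made planar.

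These are the closest earlier results. They limit only methods that list the pieces or the paths, since a function with many pieces may still be easy to evaluate. We know of no earlier result that excludes an exact method with polynomial preprocessing time and polylogarithmic query time. We will give bounds at the scale $N^{\log N}$ that apply to arbitrary data structures: two conditional ones (Theorems 6 and 7) and one unconditional one (Theorem 8).

Our construction borrows from this line of work. The recursion on three copies of a smaller network, with costs linear in the index of the entry node, is that of [5, 19] as presented in [13]. The use of convex costs to preserve planarity is from [13], and the passage from parametric costs to travel times follows [12]. We add three things:

- The network can test each digit of the departure time against an arbitrary set.
- These tests can be combined by any formula.
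- The encoding wastes almost none of the departure times, which yields the exact exponent of $U$.

Splitting the variables of a satisfiability instance into two groups is due to Williams [21]. Its use against polynomial preprocessing appears, for example, in [11], and reductions from general formulas appear in [1].

# 3 Modelling Route Guidance in Dynamic Networks

Number the nodes $1,\dots,N$, with origin 1 and destination $N$. A vehicle entering link $(i,j)$ at time $t\ge0$ needs time $c_{ij}(t)$ to traverse it. Let $f(t)$ be the earliest arrival time at the destination for a departure at time $t$. The condition of [16], now usually called first-in-first-out, is the following.

**Assumption 1** *For every link, $t+c_{ij}(t)$ is nondecreasing in $t$.*

We need only a narrow class of networks satisfying it. A *linear network of precision $p$* is a planar acyclic network, with at most four links at each node, in which

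$$c_{ij}(t)=\alpha_{ij}t+\beta_{ij},\qquad 0\le\alpha_{ij}\le 1/N,\qquad 1/2\le\beta_{ij}\le N,$$

and all coefficients are integer multiples of $2^{-p}$.

An *oracle with horizon $U$* first preprocesses the network. It then answers queries, each consisting of an integer departure time $t$ with $0\le t<U$. A *time oracle* returns $f(t)$ with error at most $2^{-p}$. A *route oracle* returns the first link of a fastest path. In all our lower bounds, "oracle" may be read as either kind. The bounds also apply to oracles that serve more general networks, real departure times, or all origin–destination pairs.

Running times refer to a random access machine, logarithms are to base 2, and treewidth is that of the underlying undirected graph.

There are two immediate time oracles. The first does no preprocessing and runs the search of [10, 16] on each query. A rounding error grows by a factor of at most $(1+1/N)^N<3$ along a path, so $p+O(\log N)$ fractional bits suffice. The query time is therefore $N$ times a polynomial in $p$, $\log U$ and $\log N$. The second oracle runs this search $U$ times in advance and stores the answers.

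Our main lower bound uses the hypothesis of Impagliazzo and Paturi [15].

**Assumption 2** *(SETH) For every $\delta'>0$ there is a clause width for which satisfiability of $n$-variable formulas in conjunctive normal form cannot be decided in time $O(2^{(1-\delta')n})$.*

Formulas of fixed clause width have polynomial size. We will in fact reduce from arbitrary polynomial-size formulas over AND, OR and NOT, so the result rests on a weaker hypothesis than SETH.

# 4 Networks That Read the Departure Time

We first work with *parametric* networks. Here each link has a cost $at+z$, with integers $a$ and $z$, and all links of a path are evaluated at the same $t$. At the end of the section we convert these costs into travel times.

Fix a base $b\ge2$ and a number of digits $k\ge1$, and write $[b]=\{0,\dots,b-1\}$. Put

$$w_j=(4b)^{k-j},\qquad R=kb,\qquad \sigma_j=(32R)^{k+1-j}.$$

A digit string $d\in[b]^k$ is represented by the departure time $\tau(d)=\sum_{i=1}^kw_id_i$. Let $y_j=\sum_{i>j}w_id_i$ be what remains after the first $j$ digits are removed. Then $y_0=\tau(d)$, and summing a geometric series gives

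$$0\le y_j<w_j/4\qquad(0\le j\le k).\tag{1}$$

Our networks are built from *layers* of $R$ nodes, which we call *lanes* $0,\dots,R-1$. A *stage* is a set of links from one layer to the next.

Let $g:[b]\to\mathbb Z$ have nondecreasing differences $g(i)-g(i-1)$, and let $\kappa$ be an integer. The *up-ramp* for $(g,\kappa)$ has $b-1$ stages. In stage $i$, lane $\rho$ has a link of cost 0 to lane $\rho$. If lane $\rho+1$ exists, there is also a link to it of cost

$$g(i)-g(i-1)-\kappa(2\rho+1).$$

Finally, $g(0)$ is added to the cost of every link of the first stage.

A path through the ramp climbs some number $e\in[b]$ of lanes. Its $\kappa$ terms telescope, and its $g$ terms are smallest when it climbs in the first $e$ stages. Hence the cheapest path from lane $r$ to lane $r+e$ costs

$$g(e)-\kappa(2re+e^2).\tag{2}$$

The *down-ramp* for $g$ is the mirror image, with $\kappa=0$. Its cheapest path from lane $r$ to lane $r-e$ costs $g(e)$.

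Let $\pi=(\pi_1,\dots,\pi_k)$ be a list of *penalties* $\pi_i:[b]\to\{0,2\}$. For $0\le j\le k$ and each even integer $\theta$ with $|\theta|\le3\sigma_{j+1}$, we define a block $B_j(\theta,\pi)$. The block $B_0(\theta,\pi)$ is a single stage, in which lane $r$ continues to lane $r$ at cost $\theta rt$. For $j\ge1$, the block consists of five parts in succession:

1. the block $B_{j-1}(\sigma_j+\theta,\pi)$;
2. the up-ramp with $g(e)=(\sigma_j+\theta)w_je^2/2+\pi_j(e)$ and $\kappa=\theta w_j/2$;
3. the block $B_{j-1}(-2\sigma_j,0)$;
4. the down-ramp with $g(e)=\sigma_jw_je^2/2$;
5. the block $B_{j-1}(\sigma_j,0)$.

The three new parameters are even and at most $3\sigma_j$ in absolute value, so the recursion is well defined. The second differences of $g$ in part 2 are at least $(\sigma_j+\theta)w_j-4>0$, as a ramp requires. By (2), the cheapest way to climb $e$ lanes from lane $r$ in part 2 costs

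$$\sigma_jw_je^2/2-\theta w_jre+\pi_j(e).\tag{3}$$

By induction, $B_j$ has $b\,3^j-b+1$ stages. All its coefficients are integers of absolute value at most $A=\sigma_0w_0$, and $\log A=O(k\log(kb))$.

The ramps guess the $j$th digit, and the three smaller blocks charge for a wrong guess. The next lemma makes this precise. For a given $d$, define

$$\gamma_0=0,\qquad\gamma_j=3\gamma_{j-1}+\sigma_j\,(w_jd_j^2-2d_jy_{j-1}).\tag{4}$$

**Lemma 1** *Let $t=\tau(d)$. Every path through $B_j(\theta,\pi)$ from lane $r$ to lane $r'$ costs at least*

$$\gamma_j+\sum_{i\le j}\pi_i(d_i)+\theta r y_j+\frac{\sigma_jw_j}{8}\,|r'-r|.$$

*If $r+j(b-1)<R$, some path with $r'=r$ attains this bound.*

**Proof:** For $j=0$, a path stays in its lane and costs $\theta ry_0$. Let $j\ge1$, and abbreviate $\sigma=\sigma_j$, $w=w_j$, $u=d_j$ and $y=y_{j-1}=wu+y_j$.

Consider a path that changes lane by $\Delta_1,\Delta_2,\Delta_3$ in the three smaller blocks, climbs $e$ lanes on the up-ramp, and descends $e'$ lanes on the down-ramp. It enters the smaller blocks in lanes

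$$r,\qquad r+\Delta_1+e,\qquad r+\Delta_1+\Delta_2+e-e'.$$

Multiplying these by $(\sigma+\theta)y$, $-2\sigma y$ and $\sigma y$ respectively, and adding, gives

$$\theta ry+\sigma y(\Delta_2-\Delta_1-e-e').$$

Put $\psi(e)=we^2/2-ey$ and $\Delta=|\Delta_1|+|\Delta_2|+|\Delta_3|$. The path enters the up-ramp in lane $r+\Delta_1$. By the induction hypothesis and (3), its cost is at least

$$3\gamma_{j-1}+\sum_{i<j}\pi_i(d_i)+E_1+E_2+E_3,$$

where

$$\begin{aligned}
E_1&=\sigma\psi(e)+\theta r(y-we)+\pi_j(e),\\
E_2&=\sigma\psi(e'),\\
E_3&=\sigma y(\Delta_2-\Delta_1)-\theta we\Delta_1+\sigma_{j-1}w_{j-1}\Delta/8.
\end{aligned}$$

By (1), every integer $e$ satisfies

$$\psi(e)-\psi(u)=w(e-u)^2/2-(e-u)y_j\ \ge\ w|e-u|/4.$$

Hence $E_2\ge\sigma\psi(u)+\sigma w|e'-u|/4$.

For $E_1$, note that $y-we=y_j-w(e-u)$, that $|\theta r|\le3R\sigma_{j+1}$, and that $|\pi_j(e)-\pi_j(u)|\le2|e-u|$. Since $3R\sigma_{j+1}w+2\le4R\sigma_{j+1}w=\sigma w/8$, we obtain

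$$E_1\ge\sigma\psi(u)+\theta ry_j+\pi_j(u)+\sigma w|e-u|/8.$$

For $E_3$, both $y$ and $we$ are less than $w_{j-1}/4$, and $|\theta|\le\sigma$. Its first two terms therefore total at least $-\sigma w_{j-1}\Delta/2$. Its last term equals $4R\sigma w_{j-1}\Delta$. Thus $E_3\ge\sigma w\Delta/8$.

By (4), $3\gamma_{j-1}+2\sigma\psi(u)=\gamma_j$. Also $r'-r=\Delta_1+\Delta_2+\Delta_3+(e-u)-(e'-u)$, so

$$|r'-r|\le\Delta+|e-u|+|e'-u|.$$

Adding the three estimates proves the lower bound.

For equality, take $e=e'=u$, use the cheapest ramp paths, and use the paths given by the induction hypothesis in the smaller blocks. These paths exist because the blocks are entered in lanes $r$, $r+u$ and $r$, and $r+u+(j-1)(b-1)<R$. ■

A *box* is a condition of the form "$d_j\in Y_j$ for all $j$", where $Y_1,\dots,Y_k\subseteq[b]$. Its *tester* is the block $B_k(0,\pi)$, where $\pi_j(e)=0$ for $e\in Y_j$ and $\pi_j(e)=2$ otherwise. The two terminals of the tester are lane 0 of its first layer and lane 0 of its last layer. A tester has at most $kb^23^k$ nodes.

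By Lemma 1, at $t=\tau(d)$ the cheapest path between the terminals costs $\gamma_k$ if $d$ lies in the box, and at least $\gamma_k+2$ otherwise. A tester with no penalties is called *blank*.

A *box formula* is a binary tree of conjunctions and disjunctions whose leaves are boxes. Its *length* is defined by

$$h(\text{box})=1,\qquad h(F\wedge G)=h(F)+h(G),\qquad h(F\vee G)=\max\{h(F),h(G)\}.$$

The length is at most the number of leaves. A disjunction of many short formulas is itself short, which will keep our networks small.

**Lemma 2** *Let $F$ be a box formula with $L$ leaves and length $h$. There is a planar acyclic parametric network with at most $3Lhkb^23^k$ nodes, degree at most four, treewidth at most $2kb+1$, and integer coefficients bounded in absolute value by $A$. Its origin has two outgoing links, and for every $d$ the following hold at $t=\tau(d)$:*

1. *The cheapest path to the destination through the first link costs $h\gamma_k$ if $F(d)$ is true, and at least $h\gamma_k+2$ if it is false.*
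2. *The cheapest path to the destination through the second link costs $h\gamma_k+1$.*

**Proof:** We build a two-terminal network for each subformula $G$. Its cheapest path will cost $h(G)\gamma_k$ if $G(d)$ is true, and at least $h(G)\gamma_k+2$ otherwise.

For a leaf, use its tester. For a conjunction, join the two networks in series by a link of cost 0. For a disjunction, first append blank testers in series to the network of the shorter subformula until the lengths agree. Then join the two networks in parallel, using two new terminals and four links of cost 0. The required property follows by induction.

Finally, place the network of $F$ in parallel with a series of $h$ blank testers, and charge 1 on the link entering that series. This gives statements 1 and 2.

Each of the at most $L-1$ disjunctions adds at most $h-1$ blank testers. There are therefore at most $Lh+h\le2Lh$ testers in all, and at most $2L$ other nodes. This gives the size bound. Every node has at most two incoming and two outgoing links.

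Draw the layers of a tester on vertical lines with the lanes in order. In each stage, the links either keep their lane or move one lane in a single direction, so no two cross. Each network can thus be drawn in a rectangle with its terminals on the left and right sides, and both kinds of joining preserve this property.

Replacing every tester by a single link leaves a series-parallel graph, which has a tree decomposition of width at most 2. For each tester, choose a bag containing its terminals. Attach to it a chain of bags, each holding the two terminals and two consecutive layers of the tester. The resulting width is at most $2R+1$. ■

**Theorem 3** *Let $F$ be a box formula with $L$ leaves and length $h$, and let $N\ge3Lhkb^23^k$. In time $Np^{O(1)}$ one can construct a linear network with $N$ nodes, treewidth at most $2kb+1$, and precision*

$$p=O(\log N+k\log(kb)),$$

*with the following property. For every $d\in[b]^k$, the value $F(d)$ can be computed in time $p^{O(1)}$ from an oracle's answer to the single query $\tau(d)<(4b)^k$. This computation uses only the answer and $d,b,k,h,N$.*

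**Proof:** Take the network of Lemma 2 and delete the nodes that lie on no path from origin to destination. Append a path of links of cost 0 at the destination so that there are exactly $N$ nodes. Number the nodes in topological order.

Write the cost of link $(i,j)$ as $a_{ij}t+z_{ij}$, and put $\bar a_{ij}=a_{ij}+A(j-i)$, so that $0\le\bar a_{ij}\le2AN$. Let $D=4ANw_0$, and let $\eta$ be the largest power of two not exceeding $1/(2N^2D^2)$. Define

$$c_{ij}(t)=j-i+\eta\bigl(\bar a_{ij}(t-i+1)+z_{ij}\bigr).$$

The slope lies in $[0,1/N]$, and the intercept is within $1/2$ of $j-i$. This is a linear network of precision $p=\log(8/\eta)$, and $p$ has the stated order.

Follow any path from origin to destination, departing at time $\tau=\tau(d)$. Write its arrival time at node $i$ as $\tau+i-1+x_i$. Then $x_1=0$, and along a link $(i,j)$,

$$x_j=x_i+\eta(\bar a_{ij}\tau+z_{ij})+\eta\bar a_{ij}x_i.$$

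While $|x_i|\le1$, each link changes $x$ by at most $\eta D$. By induction, $|x_i|\le\eta ND\le1$ along the whole path. The terms $\eta\bar a_{ij}x_i$ therefore total at most

$$N\cdot\eta\cdot2AN\cdot\eta ND\ \le\ \eta^2N^2D^2/2\ \le\ \eta/4$$

in absolute value. The differences $j-i$ along the path sum to $N-1$. Hence the path arrives within $\eta/4$ of

$$\tau+N-1+\eta\bigl(A(N-1)\tau+\text{its parametric cost at }\tau\bigr).$$

Let $\Theta=\tau+N-1+\eta(A(N-1)\tau+h\gamma_k)$, and apply Lemma 2. If $F(d)$ is true, then $|f(\tau)-\Theta|\le\eta/4$ and every fastest path begins with the first link. If $F(d)$ is false, then $|f(\tau)-\Theta-\eta|\le\eta/4$ and every fastest path begins with the second link.

The answer of a route oracle thus gives $F(d)$ directly. The answer of a time oracle has error at most $\eta/8$, so it suffices to compare it with $\Theta+\eta/2$. By (4), $\Theta$ can be computed in time $p^{O(1)}$. ■

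# 5 Lower Bounds: Preprocessing for Route Guidance

We begin with horizons of polynomial length.

**Theorem 4** *(Tabulate or Search) For every $C>0$ there is a constant $K$ with the following property. Let $0<\delta<1$. Suppose that linear networks of precision $\lceil K\log N\rceil$ and treewidth at most $K\log^2N$ have an oracle with horizon $U=\lceil N^C\rceil$,*

$$\text{preprocessing time }O\bigl((NU)^{1-\delta}\bigr)\quad\text{and}\quad\text{query time }O\bigl(N^{1-\delta}\bigr).$$

*Then there is $\delta'>0$, depending only on $C$ and $\delta$, such that satisfiability of $n$-variable Boolean formulas of any fixed polynomial size can be decided in time $O(2^{(1-\delta')n})$. In particular, no such oracle exists under Assumption 2.*

**Proof:** Let $\varphi$ have $n$ variables and $\ell=n^{O(1)}$ leaves, with negations pushed to the leaves. Put

$$n_1=\lfloor n/(C+1)\rfloor,\qquad b=2^{\lceil\log n\rceil},\qquad k=\lceil(n-n_1)/\log b\rceil.$$

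Identify the last $n-n_1$ variables with bits of the digit string $d$, and set any spare bits to zero. A literal in these variables is a box, and so are the constants true and false.

Let $F$ be the disjunction of the $2^{n_1}$ formulas obtained from $\varphi$ by fixing its first $n_1$ variables in all possible ways. Then $L\le2^{n_1}\ell$ and $h\le\ell$. The formula $\varphi$ is satisfiable exactly when $F(d)$ is true for one of the $2^{n-n_1}$ strings $d$ under consideration.

Let $N$ be the least integer that is at least each of

$$3Lhkb^23^k,\qquad 2^{n/(C+1)},\qquad (4b)^{k/C}.$$

Since $k=O(n/\log n)$, the factors $b$, $3^k$ and $4^k$ are all $2^{o(n)}$. Therefore

$$N=2^{n/(C+1)+o(n)},\qquad NU=2^{n+o(n)},\qquad U\ge(4b)^k.$$

For large $n$, the network of Theorem 3 has precision $O(n)$ and treewidth $O(n^2)$, with absolute constants. As $n\le(C+1)\log N$, it belongs to the stated class for some $K$ depending only on $C$.

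Construct this network, preprocess it, and evaluate $F(d)$ for each of the $2^{n-n_1}$ strings by one query. These three steps take time at most

$$2^{n/(C+1)+o(n)},\qquad2^{(1-\delta)n+o(n)},\qquad2^{n-\delta n/(C+1)+o(n)}$$

respectively. Any positive $\delta'<\min\{C,\delta\}/(C+1)$ has the required property. ■

The proof also covers randomized oracles that answer each query correctly with probability at least $2/3$, under the randomized form of Assumption 2. One builds $O(n)$ independent copies and takes a majority for each $d$.

**Corollary 5** *Suppose that Assumption 2 holds, and let $0<\delta<1$. For the networks and horizon of Theorem 4:*

1. *For every $c$ there is a $C$ for which no oracle has preprocessing time $O(N^c)$ and query time $O(N^{1-\delta})$.*
2. *For every $C>0$, the values $f(0),\dots,f(U-1)$ cannot be computed to the stated precision in time $O((NU)^{1-\delta})$.*

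**Proof:** For the first statement, choose $C$ with $(C+1)(1-\delta)\ge c$. For the second, the table of values is itself a time oracle. ■

We turn to longer horizons. Here the method of [12] answers queries by binary search after $N^{O(\log N)}$ preprocessing. In the remaining theorems, a *long-horizon oracle* is an oracle for linear networks of precision $\lceil K_0\log^2N\rceil$ with horizon $\lceil N^{\log N}\rceil$, where $K_0$ is a sufficiently large absolute constant.

**Theorem 6** *For every $0<\delta<1$ there is $\varepsilon>0$ with the following property. If a long-horizon oracle has preprocessing time $O(N^{\varepsilon\log N})$ and query time $O(N^{1-\delta})$, then satisfiability of $n$-variable Boolean formulas of any fixed polynomial size can be decided in time $O(2^{n-\sqrt n})$.*

**Proof:** Let $\lambda=6/\delta$. Repeat the construction in the proof of Theorem 4 with

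$$n_1=\lceil\lambda\sqrt n\,\rceil,\qquad\log b=\lceil\sqrt n\,\rceil,\qquad N=\lceil2^{(\lambda+4)\sqrt n}\rceil.$$

Now $k\le\sqrt n$. Since $2+\log3<4$, we have $3Lhkb^23^k\le N$ for large $n$. The precision is $O(n)=O(\log^2N)$, and $(4b)^k\le N^{\log N}$.

The queries take total time $O(2^{n-\lambda\sqrt n}N^{1-\delta})=O(2^{n-2\sqrt n})$. With $\varepsilon=1/(3(\lambda+4)^2)$, construction and preprocessing take time $2^{n/3+o(n)}$. ■

No such satisfiability algorithm is known. Williams [22] proved that a deterministic algorithm for polynomial-size formulas with running time $O(2^n/n^a)$, for a suitable constant $a$, would imply that $\mathrm{NTIME}[2^n]$ has no polynomial-size formulas. A deterministic oracle as in Theorem 6 would therefore also prove that circuit lower bound.

Next we allow unlimited preprocessing time and restrict only the storage. In the *disjointness query problem*, one stores $n$ subsets of an $m$-element set. A query is another subset, and asks whether some stored set is disjoint from it. This is a form of the partial match problem [8]. The obvious solutions are a scan of all $n$ sets and a table with $2^m$ entries. The conjecture that every fast solution needs space exponential in $m$ is known as the curse of dimensionality; see [3].

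**Theorem 7** *Let $0<\delta<1$. Suppose that a long-horizon oracle uses $s(N)$ words of storage and has query time $O(N^{1-\delta})$. Then the disjointness query problem with $m=\lfloor(\delta\log n/8)^2\rfloor$ can be solved with $s(\lceil n^{1+\delta/2}\rceil)+O(1)$ words and query time $O(n^{1-\delta/2})$. In particular, $s(N)=N^{o(\log N)}$ would give storage $2^{o(m)}$.*

**Proof:** Take $k=\log b=\lceil\sqrt m\,\rceil$, and let the bits of $d$ record the query set. Disjointness from a fixed stored set is a separate condition on each digit, and so is a box. Let $F$ be the disjunction of these $n$ boxes, so that $L=n$ and $h=1$. For large $n$,

$$3nkb^23^k\le n\,2^{4\sqrt m}\le n^{1+\delta/2}.$$

Apply Theorem 3 with $N=\lceil n^{1+\delta/2}\rceil$. The precision is $O(\log^2N)$, and $(4b)^k\le N^{\log N}$. Each disjointness query costs one oracle query and polylogarithmic further time, and $N^{1-\delta}=O(n^{1-\delta/2})$. ■

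Our last bound needs no hypothesis. It holds in the cell probe model, where the query algorithm knows $N$ and the departure time, computes for free, and pays only for the memory cells that it reads. The counting argument is the richness method of Miltersen, Nisan, Safra and Wigderson [18].

**Theorem 8** *Suppose that a deterministic long-horizon oracle stores $s\ge2$ cells of at most $N^{1/10}$ bits each, and reads at most $q$ cells per query. Then, for all sufficiently large $N$,*

$$q\log s\ \ge\ \tfrac1{65}\log^2N.$$

*Thus polynomial storage requires $\Omega(\log N)$ probes, and a constant number of probes requires $N^{\Omega(\log N)}$ cells.*

**Proof:** Let $b$ be the power of two with $N^{1/4}/2<b\le N^{1/4}$, and let $k=\lfloor(\log N)/8\rfloor$. For large $N$ we have $3kb^23^k\le N$ and $(4b)^k\le N^{\log N}$. Apply Theorem 3 to each single box $Y=Y_1\times\dots\times Y_k$ with all $|Y_j|=b/2$. The decoding in that theorem does not depend on $Y$. We therefore obtain one algorithm that decides whether $d\in Y$ by reading the memory built for $Y$. We may assume that it reads exactly $q$ cells.

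A *transcript* is a sequence of $q$ addresses together with their contents. There are at most $2^{q(N^{1/10}+\log s)}$ transcripts. To each transcript associate the set $Z$ of strings $d$ for which the algorithm, given those contents, reads those addresses and answers yes. If the memory for $Y$ agrees with the transcript, then $Z\subseteq Y$.

For a fixed $Y$, the addresses determine the transcript. Its $(b/2)^k$ members therefore produce at most $s^q$ transcripts. Hence the memory of every $Y$ agrees with some transcript for which $|Z|\ge(b/2)^ks^{-q}$.

Fix such a transcript, and let $\zeta_j$ be the number of values taken by the $j$th digit in $Z$. Since $\prod_j\zeta_j\ge|Z|$, the inequality of arithmetic and geometric means gives

$$\sum_j\zeta_j\ \ge\ k(b/2)s^{-q/k}.$$

A uniformly random subset of $[b]$ of size $b/2$ contains $\zeta$ given elements with probability at most $2^{-\zeta}$. The transcript can thus agree with at most a fraction $2^{-\sum_j\zeta_j}$ of the boxes. Since such transcripts cover all the boxes,

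$$q\,(N^{1/10}+\log s)\ \ge\ k(b/2)s^{-q/k}.$$

Suppose that $q\log s\le(k/2)\log b$. Then the left side is $O(N^{1/10}\log^2N)$, while the right side is at least $\sqrt b/2\ge N^{1/8}/3$. This is impossible for large $N$. Hence

$$q\log s>(k/2)\log b=(1/64-o(1))\log^2N.\qquad■$$

### What remains possible for route guidance

The networks of Theorem 4 have the features usually credited with making road networks tractable: planarity, bounded degree, small separators and slowly varying travel times. Under SETH these features do not suffice for a worst-case guarantee. The practical success of exact preprocessing methods must rest on something further.

The theorem leaves three natural ways to obtain a guarantee.

1. **Short horizons.** If there are few departure times, the table is affordable.
2. **Smaller separators.** For bounded treewidth, polynomial storage suffices [4]. We do not know exactly where, between constant and polylogarithmic treewidth, the change occurs.
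3. **Approximate answers.** The competing routes in our networks differ by a tiny fraction of the trip time, so the bounds say nothing about a fixed relative error.

The third option has a limit of its own. The trips queried in Theorem 4 take time less than $N$, so a relative error of $\varepsilon=2^{-p}/N$, an inverse polynomial in $N$, already determines $F(d)$. Under SETH, an approximate oracle with polynomial preprocessing time and query time $O(N^{1-\delta})$ therefore cannot have only polylogarithmic dependence on both $1/\varepsilon$ and $U$.

Whether the polynomial query bound can be proved without any hypothesis remains open. By Theorem 3, it would follow from a sufficiently strong polynomial lower bound for disjointness queries in dimension $O(\log^2 n)$.
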